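# U-PROCESSES: A SHARP ALMOST-SURE MODULUS FOR BOUNDED EUCLIDEAN CLASSES

Claude

*Autonomous unpublished manuscript*

An almost-sure bound is found for the modulus of a degenerate *U*-process of order two, indexed by a bounded Euclidean class. The bound holds at all scales simultaneously, and passes through chi-squared, Gaussian and Poisson ranges. For integer Euclidean exponents, its leading constant is the best possible over all classes, wherever the bound tends to infinity. The main tool extends Adamczak's moment inequality from one kernel to a bounded Euclidean class of degenerate kernels of any order.

*Key words and phrases.* *U*-statistics, empirical processes, oscillation modulus, law of the iterated logarithm, maximal inequality.

## 1. Introduction

The almost-sure size of the uniform empirical process over short intervals is known with exact constants [Stute (1982); Mason, Shorack and Wellner (1983)], and Alexander (1987) extended much of that theory to classes of sets. This paper treats the corresponding problem for degenerate *U*-processes.

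Take an independent sample $\xi_1,\xi_2,\ldots$ from a distribution $P$ on $\mathcal X$. For a symmetric kernel $f$ put
$$S_nf=\sum_{1\le i\ne j\le n}f(\xi_i,\xi_j),\qquad \nu(f)=\sup_xP|f(x,\cdot)|.$$
The kernel is degenerate if $Pf(x,\cdot)=0$ for all $x$. We call a class $\mathcal F$ Euclidean, with constants $A\ge1$ and $V\ge 1$, if its members are bounded in absolute value by 1 and, for each probability measure $Q$ and $0<\varepsilon\le1$, it contains an $\mathcal L^1(Q)$ net of radius $\varepsilon$ with at most $A\varepsilon^{-V}$ members.

Nolan and Pollard (1987, Theorem 9) proved, for a Euclidean class of degenerate kernels, that
$$n^{-1}\sup_{\mathcal F}W(n,\nu(f)^{1/2})|S_nf|\to0\quad\text{almost surely}.$$
They required the weight $W$ to be bounded and decreasing in both arguments, with
$$\sum_n n^{-1}\int_0^1W(n,x)(1+\log(1/x))\,dx<\infty.$$
Their theorem is in effect a bound on the modulus
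$$\omega_n(\nu)=\sup\{|S_nf|:f\in\mathcal F,\ \nu(f)\le\nu\}.$$

We find the sharp bound, with no further assumptions on the class. Write $\psi(\theta)=-\log(1-\theta)-\theta$ and
$$a_n(\nu,L)=n\inf_{0<\theta<1}\frac{2\nu L+\psi(\theta)}{\theta},\qquad b_n(\nu,L)=\inf_{z>0}\frac{2L+n^2\nu(\cosh z-1)}{z}.$$
With $\ell_n=\log\log n$ and $L_n(\nu)=\ell_n+V\log(1/\nu)$, define
$$R_n(\nu)=\max\{a_n(\nu,L_n(\nu)),\ b_n(\nu,L_n(\nu))\}.$$
Theorem 13 asserts that for each $\varepsilon>0$, almost surely, for all large $n$,
$$\omega_n(\nu)\le(1+\varepsilon)R_n(\nu)+C(\varepsilon,V),\qquad\text{for all }0<\nu\le1.$$
The function $R_n$ has three ranges:
$$R_n(\nu)\sim\begin{cases}2n\nu\ell_n,&\text{if }\nu\ell_n\to\infty,\\[2pt] 2n[\nu L_n(\nu)]^{1/2},&\text{if }\nu\ell_n\to0\text{ and }n^2\nu/\log n\to\infty,\\[2pt] \dfrac{4V\log n}{\log[(\log n)/(n^2\nu)]},&\text{if }n^2\nu/\log n\to0\text{ and }\nu=n^{-2+o(1)}.\end{cases}$$
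For integer $V$, Theorem 17 provides one class for which $\limsup\omega_n(\nu_n)/R_n(\nu_n)\ge1-\varepsilon$ almost surely, for every sequence with $R_n(\nu_n)\to\infty$. Sharpness is meant in this worst-case sense. A particular class can have a smaller modulus, and we do not identify the best additive constant. The two theorems also determine exactly which bounded decreasing weights are admissible in the Nolan–Pollard theorem.

The closest later results are of three kinds. First, there are laws of the iterated logarithm for a fixed kernel or a fixed class [Dehling (1989); Arcones and Giné (1995)]. These do not let $\nu$ change with $n$.

Second, there are explicit inequalities for Euclidean classes of kernels of order $m$ with $\mathcal L^2$ norms at most $\sigma$ [Major (2006); Giné and Mason (2007); Chen and Kato (2020); Minsker and Yao (2026)]. Their leading term has the form $\sigma(np)^{m/2}$, where $p$ accounts for the entropy and the probability level. They either require $n\sigma^2$ to be large or carry a remainder of order at least $n^{(m-1)/2}$. For $\omega_n(\nu)$ this gives $n\nu^{1/2}L_n(\nu)$ in place of $n[\nu L_n(\nu)]^{1/2}$, and no bound below $n^{1/2}$.

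Third, Giné, Latała and Zinn (2000) and Adamczak (2006) proved finer inequalities for a single kernel, in which $\sigma$ is multiplied only by $n^{m/2}p^{1/2}$. The versions for suprema [Adamczak (2006); Clémençon, Lugosi and Vayatis (2008)] leave expected suprema to be estimated. Our Theorem 6 shows that, for every order, the single-kernel bound itself holds uniformly over a Euclidean class once $p$ exceeds an explicit entropy term.

The obstacle to such a result is that the norms of the sections $f(x,\cdot)$ need not decrease along a chain of $\mathcal L^2$ approximations. We avoid it by embedding the sample in a much larger one. The class is then effectively finite, and the relevant norms are almost unchanged. The exact constants, which we obtain only for order two, require two further exponential inequalities.

Section 2 contains the inequalities, Section 3 the almost-sure upper bounds, and Section 4 the lower bounds. Facts about covering numbers are deferred to Section 5.

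All classes are taken to be countable, so that suprema are measurable. An empty supremum is zero. The symbol $\mathbb P$ denotes both probability and expectation, and sets are identified with their indicator functions.

## 2. Inequalities

Until Theorem 6 is proved, kernels are symmetric functions of $m$ variables. The sum $S_nf$ runs over all $m$-tuples of distinct indices, and degeneracy means that the integral over any one variable vanishes. We write $\|\cdot\|$ for a supremum of absolute values over $\mathcal F$, and $C_m$ for constants that depend only on $m$ and may change from line to line.

*Decoupling inequality.* Take $m$ independent samples of size $n$ from $P$. Let $D_nf$ be the sum of $f$ over all $n^m$ ways of choosing the $r$th argument from the $r$th sample. The following is a standard form of decoupling; compare de la Peña (1992).

**LEMMA 1.** *Suppose the members of a uniformly bounded class are all degenerate, or all nonnegative. For convex increasing $\Psi$,*
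$$\mathbb P\Psi(\|S_n\|)\le\mathbb P\Psi(m^m\|D_n\|).$$

PROOF. Color the indices independently and uniformly with $m$ colors. Then $S_nf$ is $m^m$ times the average, over colorings, of the sum over tuples whose $r$th index has color $r$. For a fixed coloring, that process is distributed like the corresponding part of $D_n$. The part is a conditional expectation of $D_n$ in the degenerate case, and is at most $D_n$ in the nonnegative case. Apply Jensen's inequality. □

*Moment inequality.* Let $J$ be a partition of a subset $I$ of $\{1,\ldots,m\}$ into $|J|$ blocks. Define
$$|f|_J=\sup_{x_r:\,r\notin I}\ \sup\Big\{\int f\prod_{B\in J}u_B(x_B)\prod_{r\in I}P(dx_r):\ P^{|B|}u_B^2\le1\text{ for each }B\Big\},$$
with $|f|_\emptyset=\sup|f|$. All these norms are at most $\sup|f|$. Those with $|I|=m$ are at most the $\mathcal L^2(P^m)$ norm, which corresponds to a single block. Adamczak (2006, Theorem 6) proved, for bounded degenerate $f$ and $p\ge2$, that
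$$(\mathbb P|D_nf|^p)^{1/p}\le C_m\sum_{I,J}n^{|I|/2}p^{\,m-|I|+|J|/2}|f|_J.\tag{2}$$
His result does not need symmetry, and it allows a different distribution for each of the $m$ samples.

*Symmetrization inequality.* Put $N=C_0n^{16m}$, where $C_0$ is a large integer depending on $m$. Extend each sample, by independent observations from $P$, to a list of length $N$. The use of a very large second sample comes from Devroye (1982). Let $Q_r$ be the empirical measure of the $r$th list, and $Q=Q_1\otimes\cdots\otimes Q_m$. Write $|f|_{J,Q}$ for the norm calculated with the $Q_r$, each variable being confined to its list.

**DEFINITION 3.** Call $f$ typical for the lists if:

(i) when $f$ or $|f|$ is integrated over its $r$th variable, with the others fixed at points of their lists, the integrals for $Q_r$ and $P$ differ by at most $n^{-2m}$;

(ii) $Q|f|\le P^m|f|+n^{-2m}$;

(iii) $|f|_{J,Q}\le|f|_J+n^{-2m}$ for every $J$.

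**LEMMA 4.** *If $|f|\le1$ then, whatever the first $n$ entries of each list, $f$ is typical with conditional probability at least $\frac12$.*

PROOF. Let $c$ map $\mathcal X$ into the unit ball of a Hilbert space. Both the map and the space may depend on the lists other than the $r$th. The first $n$ entries contribute at most $2n/N$ to the norm of $(Q_r-P)c$. The contribution from the others has expected norm at most $N^{-1/2}$. By the bounded differences inequality, the norm of $(Q_r-P)c$ is at most $4N^{-1/4}$, except with probability $\exp(-N^{1/2}/2)$.

Real-valued choices of $c$ handle (i). They also handle (ii), if we replace $P$ by $Q_r$ one coordinate at a time.

For (iii), fix the variables outside $I$ at points of their lists, and again replace the measures one at a time. Consider the step for coordinate $r$, which lies in a block $B$. Write $y$ for the variables in $I\setminus B$. After maximization over $u_B$, the squared norm equals
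$$\sup_u\int\langle c(x_r),u\otimes u\rangle\,\mu(dx_r),\qquad c(x_r)(y,y')=\int f(x_B,y)f(x_B,y').$$
Here $\mu$ is $P$ or $Q_r$, and the last integral is over the coordinates in $B\setminus\{r\}$, with their current measures. The function $u(y)$ ranges over products of the other test functions, a subset of the $\mathcal L^2$ unit ball that does not depend on $\mu$. Thus the step changes the squared norm by at most the $\mathcal L^2$ norm of $(Q_r-P)c$. Notice that $|c|\le1$.

At most $C_mN^m$ maps $c$ are involved. If none is exceptional, every error in the definition is at most $(4mN^{-1/4})^{1/2}$. For large $C_0$ this is less than $n^{-2m}$, and $C_mN^m\exp(-N^{1/2}/2)\le\frac12$. □

Write $\mathbb P_Q$ for probabilities when the $r$th sample in $D_n$ is drawn with replacement from the $r$th list.

**LEMMA 5.** *Let $\mathcal F$ be Euclidean. Suppose $\mathbb P_Q\{|D_nf|>u\}\le\beta$ for all lists and all typical $f$ in $\mathcal F$. Then*
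$$\mathbb P\{\|D_n\|>u+1\}\le4A(2N^m)^V\beta.$$

PROOF. On the event in question choose the first $f$ with $|D_nf|>u+1$. By Lemma 4, the probability is at most twice the probability that some typical $f$ has this property.

Typicality does not depend on the order of the lists. We may therefore condition on the lists and draw the samples from them without replacement. By Lemma 20, the typical functions contain an $\mathcal L^1(Q)$ net of radius $N^{-m}$ with at most $A(2N^m)^V$ members. Because $|D_n(f-g)|\le N^mQ|f-g|$, some member $g$ of the net must have $|D_ng|>u$.

Sampling without replacement is sampling with replacement conditioned on an event of probability at least $1-mn^2/N\ge\frac12$. Each member of the net therefore contributes at most $2\beta$. □

*Maximal inequality.* Suppose $|f|_J\le\sigma_J\le1$ for all $f$ in $\mathcal F$, with $\sigma_\emptyset=1$. Let $\sigma>0$ denote the $\sigma_J$ that bounds the $\mathcal L^2(P^m)$ norm. Put
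$$\Lambda_n(p)=\sum_{I,J}n^{|I|/2}p^{\,m-|I|+|J|/2}\sigma_J.$$
Then $\Lambda_n(p)\ge p^m$, and $\Lambda_n(cp)\le c^m\Lambda_n(p)$ for $c\ge1$. For $m=2$,
$$\Lambda_n(p)=n\sigma p^{1/2}+n\sigma_{\rm op}\,p+2n^{1/2}\sigma_{\rm row}\,p^{3/2}+p^2,$$
where $\sigma_{\rm op}$ bounds the norm of $f$ as an operator on $\mathcal L^2(P)$, and $\sigma_{\rm row}^2$ bounds $\sup_xPf(x,\cdot)^2$.

**THEOREM 6.** *Let $\mathcal F$ be a Euclidean class of degenerate kernels of order $m$. For every $n$ and every $p\ge2+\log A+V\log(eV/\sigma)$,*
$$\Big(\mathbb P\max_{k\le n}\|S_k\|^p\Big)^{1/p}\le C_m\Lambda_n(p).$$

PROOF. Degeneracy makes $\|S_k\|$ a submartingale. By Doob's inequality and Lemma 1, it is enough to bound $\|D_n\|$.

We first show that its $\mathcal L^q$ norm is at most $C_m\Lambda_n(q)$ whenever $q\ge2+\log A+V\log(en)$. For typical $f$, the kernel $\tilde f=\prod_r(\mathrm{id}-Q_r)f$ is $Q$-degenerate. By Definition 3(i), it lies within $2^mn^{-2m}$ of $f$ on the lists. Consequently,
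$$|D_nf-D_n\tilde f|\le2^m,\qquad|\tilde f|_{J,Q}\le\sigma_J+2^{m+1}n^{-2m}.$$
Inequality (2) and Markov's inequality give $\mathbb P_Q\{|D_nf|>C_m\Lambda_n(t)\}\le e^{-t}$ for $t\ge2$, the errors being absorbed by the term $t^m$.

The factor multiplying $\beta$ in Lemma 5 is at most $\exp(C_mq)$. Replacing $t$ by a multiple of itself, we get
$$\mathbb P\{\|D_n\|>C_m\Lambda_n(t)\}\le e^{-t},\qquad\text{for }t\ge q.$$
Thus $\|D_n\|$ is stochastically smaller than $C_m\Lambda_n(q)(1+E/q)^m$, with $E$ standard exponential. The last factor has $\mathcal L^q$ norm at most $(1+m)^m$. This proves the preliminary bound.

The condition on $p$ implies
$$V\log(p/\sigma)=V\log(p/V)+V\log(V/\sigma)\le2p.$$
If $n\le(p/\sigma)^{4m}$, the preliminary bound with $q=(8m+1)p$ finishes the proof.

Otherwise put $\delta_k=2^{-k}\sigma p^{-m}$ for $0\le k\le K=\lceil\log_2n\rceil$. Let $f_k$ approximate $f$ in an $\mathcal L^2(P^m)$ net of radius $\delta_k$. The net needs at most $A(2/\delta_k^2)^V\le\exp(C_m(k+1)p)$ members.

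A maximum of at most $e^q$ variables has $\mathcal L^q$ norm at most $e$ times the largest of their norms. Hence, by (2), the functions $f_0$ contribute at most $C_m\Lambda_n(p)$ to the $\mathcal L^p$ norm. The links $f_k-f_{k-1}$ contribute at most
$$C_m[(k+1)p]^m\big(n^{m/2}\delta_k+n^{(m-1)/2}\big).$$
The same expression, with $k=K$, bounds the contribution from the remainders $f-f_K$. To see this, apply the preliminary bound to the Euclidean class of functions $(f-f_K)/2$, with $q=C_m(K+1)p$.

The links and remainders together contribute at most
$$C_mn^{m/2}\sigma+C_mp^mn^{(m-1)/2}(\log n)^{m+1}.$$
As $p^m\le\sigma n^{1/4}$, this is at most $C_mn^{m/2}\sigma\le C_m\Lambda_n(p)$. □

*Sparse kernels.* We return to order two. When the sums are very small, the term $p^2$ in Theorem 6 is too large. Lemma 8 replaces it by a constant. Related bounds are due to Vu (2000) for a single polynomial and Major (2014) for empirical processes. Write $\mathbb P_i$ for conditional expectation at stage $i$ of a filtration.

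**LEMMA 7.** *If the $Y_i$ are adapted, $0\le Y_i\le B$ and $0<\rho<1$, then*
$$\mathbb P\Big\{\sum Y_i\ge cB,\ \sum\mathbb P_{i-1}Y_i\le\rho B\Big\}\le e\rho^c.$$

PROOF. By convexity, the exponential of $\sum_{i\le k}[zY_i-(e^z-1)\mathbb P_{i-1}Y_i]/B$ is a supermartingale. Take $e^z=1/\rho$. □

**LEMMA 8.** *Fix $0<\eta\le1$, $K>0$ and Euclidean constants $A,V$. There is a $C=C(\eta,K,V)$ such that, for all large $n$, every class with those constants that satisfies $\nu(f)\le n^{-1-\eta}$ and $P^2|f|\le n^{-2-\eta}$ for all $f$ has*
$$\mathbb P\Big\{\sup_{\mathcal F}S_n|f|>C\Big\}\le n^{-K}.$$

PROOF. We may assume $f\ge0$. Put $\rho^2=2n^{-\eta}$. For typical $f$, each row and column has mean at most $\rho^2/n$ over the lists, and $Qf\le\rho^2/n^2$. Call the two samples $\{x_i\}$ and $\{y_j\}$, and put $H(y)=\sum_if(x_i,y)$.

Apply Lemma 7 three times under $\mathbb P_Q$. With $B=1$ it gives $H\le c$ at all $N$ points of the second list. With $B=\rho$ it gives $nQ_2H\le c\rho$. Conditionally on these two events, with $B=c$ it gives $D_nf=\sum_jH(y_j)\le c^2$. The exceptional probabilities total at most $(N+2)e\rho^c$.

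For $c$ large enough, Lemma 5 yields $\mathbb P\{\|D_n\|>c^2+1\}\le n^{-K-3}$. Use Lemma 1 with $\Psi(x)=(x-4c^2-4)^+$. Since $\|D_n\|\le n^2$, it follows that $\mathbb P\{\|S_n\|>4c^2+5\}\le4n^{-K-1}$. □

*Exponential inequalities.* In the next two lemmas, $f$ is a single degenerate kernel with $|f|\le1$ and $\nu(f)\le\nu$, and $L\ge1$. Differentiation shows that $a_n(\nu,L)=nu$, where $u>0$ solves
$$u-\log(1+u)=2\nu L,$$
and that the infimum is attained at $\theta=u/(1+u)$. The first proof uses the diagram method for moments, as in Major (2007).

**LEMMA 9.** *If $n\nu^{1/2}\ge(4L)^6$, then*
$$\mathbb P\Big\{\max_{j\le n}|S_jf|\ge a_n(\nu,L)\Big\}\le2e^6L^{1/2}e^{-L}.$$

PROOF. With $u$ and $\theta$ as above, put
$$z=\theta/(n\nu),\qquad s=\theta u/(2\nu)=L+\psi(\theta)/(2\nu).$$
From $u-\log(1+u)\ge u^2/[2(1+u)]$ we get $L\le s\le2L$. Hence $\theta^2/\nu\le4L$ and $z\le2L^{1/2}/(n\nu^{1/2})$. Let $k$ be the even integer in $[s,s+2)$. Then $k\le4L$ and $8Lk^4z\le1$.

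Expand $\mathbb P(S_nf)^k$. The coincidences among the $2k$ indices in a term define a partition of the ends of $k$ labeled edges, that is, a multigraph without loops. By degeneracy, the term vanishes if some vertex has degree one.

A connected component with $v$ vertices can be assigned indices in at most $n^v$ ways. Its expectation is at most $\nu^{v-1}$ in absolute value: bound the factors outside a spanning tree by 1, then integrate out the leaves in turn.

Let $M(j,v)$ count the connected patterns with $j$ edges, $v$ vertices and all degrees at least two. Summing over the ways of dividing the edges into components, by the exponential formula, we get
$$\frac{(z/2)^k}{k!}\mathbb P(S_nf)^k\le\exp\Big(\frac1\nu\sum_{2\le v\le j\le k}\frac{M(j,v)}{2^jj!}\theta^vz^{j-v}\Big).$$
The patterns with $v=j$ are cycles, and $M(j,j)=2^{j-1}(j-1)!$. They contribute at most $\psi(\theta)/(2\nu)=s-L$ to the exponent.

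If $r=j-v\ge1$, every pattern can be obtained by choosing $v$ disjoint pairs of ends and attaching each of the other $2r$ ends to a pair. Since $(2j)!\le4^j(j!)^2$,
$$\frac{M(j,v)}{2^jj!}\le\frac{(2j)!\,v^{2r}}{2^{j+v}j!\,v!\,(2r)!}\le\frac{(2k^3)^r}{(2r)!}.$$
Because $k^3z\le1$, these patterns contribute at most $\nu^{-1}k\theta^2\cdot2k^3z\le8Lk^4z\le1$.

As $za_n(\nu,L)/2=s$, Doob's inequality bounds the probability by $k!\,s^{-k}e^{s-L+1}$. To finish, use $k!\le ek^{1/2}(k/e)^k$ and $(k/s)^ke^{-k}\le e^{4-s}$. □

**LEMMA 10.** *For each $K\ge1$ there is a $C=C(K)$ such that, if $\nu\le n^{-7/4}$ and $L\le K\log n$, then*
$$\mathbb P\Big\{\max_{k\le n}|S_kf|>b_n(\nu,L)+C\Big\}\le11e^{-L}.$$

PROOF. Put $\rho=n^{-1/4}$ and $c=4K+4$. Define $H_j(y)=\sum_{i<j}|f(\xi_i,y)|$ and $E_j=(H_j-1)^+$. We first show that, except with probability $(n+2)e\rho^c\le9e^{-L}$,
$$\max_{j\le n}H_j(\xi_j)\le c,\qquad\sum_{j\le n}PE_j\le c\rho,\qquad\sum_{j\le n}E_j(\xi_j)\le c^2.$$
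For the first bound, condition on $\xi_j$ and use Lemma 7 with $B=1$. For the second, observe that
$$0\le E_{i+1}-E_i\le|f(\xi_i,\cdot)|\min(1,H_i).$$
The increments of $nPE_i$ are therefore at most $n\nu\le\rho$, and their conditional means sum to at most $n^3\nu^2\le\rho^2$. Lemma 7 with $B=\rho$ gives $\sum_jPE_j\le nPE_n\le c\rho$. The third bound follows from the first two, on applying Lemma 7 to $\min(c,E_j(\xi_j))$ with $B=c$.

Now write $S_kf=2\sum_{j\le k}d_j$, where $d_j=\sum_{i<j}f(\xi_i,\xi_j)$. Let $\bar d_j$ be the point of $[-1,1]$ nearest to $d_j$. Then
$$|d_j-\bar d_j|\le E_j(\xi_j),\qquad|\mathbb P_{j-1}\bar d_j|\le PE_j,\qquad\mathbb P_{j-1}|\bar d_j|\le(j-1)\nu.$$
For $|d|\le1$, convexity gives $e^{zd}\le1+|d|(\cosh z-1)+d\sinh z$. Thus, for $z>0$,
$$\mathbb P_{j-1}\exp(\pm z\bar d_j)\le\exp[(j-1)\nu(\cosh z-1)+(\sinh z)PE_j].$$
By the maximal inequality for nonnegative supermartingales, except with probability $2e^{-L}$,
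$$z\max_{k\le n}\Big|\sum_{j\le k}\bar d_j\Big|\le L+\tfrac12n^2\nu(\cosh z-1)+(\sinh z)\sum_jPE_j.$$
If $z\le\frac14\log n$, then $\rho\sinh z\le z$. Outside all the exceptional events we therefore have
$$\max_{k\le n}|S_kf|\le\frac{2L+n^2\nu(\cosh z-1)}z+2c+2c^2.$$
Take $z$ to be the smaller of $\frac14\log n$ and the minimizer that defines $b_n$. Since $(\cosh z-1)/z$ is increasing, the fraction is at most $b_n(\nu,L)+8K$. □

## 3. Rates of convergence

Both $a_n(\nu,L)$ and $b_n(\nu,L)$ increase with $n$, $\nu$ and $L$. Multiplying $L$ by $\gamma\ge1$ multiplies them by at most $\gamma$. Multiplying all three arguments by $\gamma$ multiplies them by at most $\gamma^3$.

The equation for $u$ gives
$$2n\max\{(\nu L)^{1/2},\nu L\}\le a_n(\nu,L)\le2n(\nu L)^{1/2}+2n\nu L.\tag{11}$$
The inequality $\cosh z-1\ge z^2/2$ and the choice $z^2=\min(1,L/(n^2\nu))$ give
$$2n(\nu L)^{1/2}\le b_n(\nu,L)\le3n(\nu L)^{1/2}+3L.\tag{12}$$
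The lower bound in (12) is asymptotically exact when $L/(n^2\nu)\to0$. Finally, (11) and the choice $z=\frac13\log(1/\nu)$ show that $R_n(\nu)\le6V+1$ for all $\nu\le n^{-3}$, once $n$ is large.

**THEOREM 13.** *Let $\mathcal F$ be a Euclidean class of degenerate kernels of order two, with exponent $V$. For each $\varepsilon>0$ there is a $C=C(\varepsilon,V)$ such that, almost surely, for all large $n$,*
$$\omega_n(\nu)\le(1+\varepsilon)R_n(\nu)+C,\qquad\text{for all }0<\nu\le1.$$

The proof approximates the kernels with $\nu(f)\le\nu$ by a single net, of radius slightly smaller than $\nu$. The net has little more than $\nu^{-V}$ members, which accounts for the term $V\log(1/\nu)$. Lemmas 9 and 10 handle its members with the correct constant. For the errors of approximation, constants do not matter, and Theorem 6 or Lemma 8 suffices. We first carry this out at one scale.

**LEMMA 14.** *For $0<\eta<1$ there is a $C=C(\eta,V)$ such that, for all large $n$ and all $\nu$ in $[n^{-4},1]$,*
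$$\mathbb P\Big\{\max_{k\le n}\omega_k(\nu)>[1+(V+3)\eta]R_n(\nu)+C\Big\}\le2\nu^{\eta V}(\log n)^{-1-\eta}.$$

PROOF. Write $L=L_n(\nu)$ and $\delta=e^{-\eta L}$. Then $\ell_n\le L\le(4V+1)\log n$, and the asserted bound equals $2\delta/\log n$.

The subclass with $\nu(f)\le\nu$ contains an $\mathcal L^1(P^2)$ net of radius $2\delta\nu$ and size at most
$$A(\delta\nu)^{-V}=Ae^{(1+V\eta)L}/\log n.$$
Put $L'=[1+(V+2)\eta]L$. At level $L'$, apply Lemma 9 to each member of the net if $\nu>n^{-7/4}$, and Lemma 10 otherwise. All members $f^*$ then satisfy
$$\max_{k\le n}|S_kf^*|\le(L'/L)R_n(\nu)+C,$$
except with probability $2e^6A(L')^{1/2}\delta^2/\log n$. For large $n$ this is at most $\delta/\log n$.

Let $f^*$ be the approximation to $f$. The functions $g=(f-f^*)/2$ form a class with Euclidean constants $4^VA^2$ and $2V$. They satisfy $\nu(g)\le\nu$ and $P^2|g|\le\delta\nu$.

Suppose $\nu\le n^{-2+\eta/2}$. Then $L\ge\log n$, so $\delta\nu\le n^{-2-\eta/2}$. Lemma 8, with $\eta/2$ in place of $\eta$ and $K=8V+2$, bounds all the $|S_kg|$ by a constant, except with probability $e^{-2L}$.

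Suppose instead $\nu>n^{-2+\eta/2}$. Apply Theorem 6 with $\sigma=\sigma_{\rm op}=(\delta\nu)^{1/2}$, $\sigma_{\rm row}=\nu^{1/2}$ and $p$ a large multiple of $L$. By Markov's inequality, except with probability $e^{-2L}$, all the $|S_kg|$ are at most a constant multiple of
$$n(\delta\nu)^{1/2}L+(n\nu)^{1/2}L^{3/2}+L^2.$$
Uniformly in this range of $\nu$, the expression is $o(n\nu^{1/2})$. The bound is therefore eventually smaller than $\frac12\eta R_n(\nu)$.

In either case $e^{-2L}\le\delta/\log n$. □

PROOF OF THEOREM 13. Fix $\gamma>1$. Apply Lemma 14 at $n_j=\lceil\gamma^j\rceil$ and at each $\nu_i=\gamma^{-i}$ in $[n_j^{-4},1]$. The probabilities have a finite sum over $i$ and $j$. Almost surely, then, all these bounds hold for large $j$.

If $n_{j-1}<n\le n_j$ and $\nu\ge n^{-4}$, choose $i$ with $\nu_{i+1}<\nu\le\nu_i$. For large $n$ we have $R_{n_j}(\nu_i)\le\gamma^3R_n(\nu)$, whence
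$$\omega_n(\nu)\le\gamma^3[1+(V+3)\eta]R_n(\nu)+C.$$
Choose $\gamma$ and $\eta$ to make the coefficient at most $1+\varepsilon$. For $\nu<n^{-4}$, use $\omega_n(\nu)\le\omega_n(n^{-4})$ and $R_n(n^{-4})\le6V+1$. □

**EXAMPLE 15.** Nolan and Pollard (1987, Example 11) studied cross-validation for a bounded density on the line, smoothed by a symmetric density of bounded variation. They obtained degenerate kernels $\Gamma_h$, indexed by the bandwidth, which after rescaling form a Euclidean class with $\nu(\Gamma_h)\le\nu=\min(1,h)$. They bounded the *U*-process part of the relative deviation of the integrated squared error from its mean by a multiple of
$$\frac{|S_n\Gamma_h|}{n(1+n\nu^5)},$$
and proved uniform convergence to zero. Since $\nu^{1/2}/(1+n\nu^5)\le n^{-1/10}$ and $\nu/(1+n\nu^5)\le n^{-1/5}$, Theorem 13 with (11) and (12) gives the almost-sure rate $O(n^{-1/10}(\log n)^{1/2})$. The rate is uniform over all positive rational bandwidths.

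For higher orders, Theorem 6 gives a bound adapted to each kernel, though without exact constants.

**THEOREM 16.** *Let $\mathcal F$ be a Euclidean class of degenerate kernels of order $m$. Put $p(n,f)=\ell_n+V\log\min\{n,(P^mf^2)^{-1/2}\}$. Almost surely, for all large $n$ and all $f$ in $\mathcal F$,*
$$|S_nf|\le C_m\,p(n,f)^m+C_m\sum_{I,J}n^{|I|/2}p(n,f)^{m-|I|+|J|/2}|f|_J.$$

PROOF. For each $j$ and each nonempty $J$, round $\max(|f|_J,2^{-mj})$ up to a power of 2, and call the result $\sigma_J$. This divides $\mathcal F$ into at most $(mj+1)^c$ strata, with $c$ depending only on $m$. On each stratum apply Theorem 6, with sample size $2^j$ and
$$p=(c+2)\log(mj+1)+2+\log(2^VA)+V\log(eV/\sigma).$$
By Markov's inequality, the bounds $\max_{n\le2^j}|S_nf|\le C_m\Lambda_{2^j}(p)$ hold on all strata except with probability $(mj+1)^{-2}$. For large $j$ and $2^{j-1}<n\le2^j$, we have $p\le C_mp(n,f)$ on the stratum containing $f$. The lower cutoff $2^{-mj}$ contributes at most $C_mp^m$. Apply the Borel–Cantelli lemma. □

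## 4. Lower bounds

Call a set of positive integers long if it contains all the integers in $[k^{1/2},k]$ for infinitely many $k$. The set of all positive integers is one example. Others will be needed for the result on weights.

**THEOREM 17.** *For each integer $V\ge1$ and each $0<\varepsilon<\frac19$, there are a distribution $P$ and a Euclidean class of degenerate kernels of order two, with exponent $V$, that have the following property. Whenever $\mathcal N$ is long and $\{\nu_n\}$ is a sequence in $(0,1]$ with $R_n(\nu_n)\to\infty$ along $\mathcal N$,*
$$\limsup_{n\in\mathcal N}\frac{\omega_n(\nu_n)}{R_n(\nu_n)}\ge1-9\varepsilon\qquad\text{almost surely}.$$

The class has two parts. Block kernels produce chi-squared variables and attain $a_n$. The other kernels attach independent labels to pairs of observations and attain $b_n$.

Under $P$, let $x=(s,t,w_0,w_1,\ldots)$ have independent coordinates, with $s$ uniform on $\{-1,1\}$ and the others uniform on $[0,1)$. Write $\oplus$ for addition modulo 1. Fix an integer $d\ge1/\varepsilon$, and put $h_i=2^{-i/d}$ for $i\ge1$. The block kernels are
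$$f_i(x,x')=ss'\{\lfloor t/h_i\rfloor=\lfloor t'/h_i\rfloor\}.$$

Let $T_i=[1/(i+1),1/i)$, and call its length $\alpha_i$. Put $K_i=\lceil\exp(3e^{1/h_i})\rceil$ and $M_i=\lfloor\alpha_i/h_i\rfloor$. In $[0,1)$ choose $VM_i$ disjoint intervals of length $h_i/(V\alpha_i)$, indexed by $r\le V$ and $l\le M_i$. Let $\chi_{irl}$ equal $1$ on one half of its interval, $-1$ on the other half, and 0 elsewhere. Define
$$g_{irl}(x,x')=ss'\{t\oplus t'\in T_i\}\,\chi_{irl}\big(w_{\lfloor K_it'\rfloor}\oplus w'_{\lfloor K_it\rfloor}\big).$$
We call the argument of $\chi_{irl}$ the label of the pair. It is uniform given $x$ and $t'$, so $\nu(g_{irl})=h_i/V$. The $g_{irl}$ have disjoint supports.

Let $\mathcal F$ consist of all the $f_i$ and all the sums $\sum_{r\le V}g_{irl_r}$. These kernels are symmetric, degenerate and bounded by 1. Those with index $i$ have $\nu(f)\le h_i$. Lemma 21 will show that $\mathcal F$ is Euclidean with exponent $V$.

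**LEMMA 18.** *For this class, if $R_n(\nu_n)\to\infty$ along a sequence of $n$, then eventually along that sequence*
$$\mathbb P\{\omega_n(\nu_n)>(1-5\varepsilon)R_n(\nu_n)\}\ge1/\log n.$$

PROOF. Abbreviate $\nu_n$, $L_n(\nu_n)$ and $R_n(\nu_n)$ to $\nu$, $L$ and $R$. Choose $i$ so that $h=h_i$ satisfies $(1-\varepsilon)\nu\le h\le\nu$.

*First suppose $\nu>\ell_n^{-2}$.* Then $L\sim\ell_n$ and $R\sim a_n(\nu,\ell_n)$. Put $q=\lfloor1/h\rfloor$ and $y=(1-\varepsilon)\ell_n$. Let $u>0$ solve $u-\log(1+u)=2y/q$, and put $x=q(1+u)=O(\ell_n^2)$. Integrate the chi-squared density over $[x,x+1]$ and use Stirling's formula. For a universal $c>0$,
$$\mathbb P\{\chi^2_q\ge x\}\ge cx^{-1}(1+u)^{q/2}e^{-qu/2}=cx^{-1}(\log n)^{-1+\varepsilon}.$$

Let $N_k$ count the observations whose $t$ coordinate falls in the $k$th full interval of length $h$, and let $U_k$ be the sum of their signs. Then $S_nf_i\ge\sum_{k\le q}U_k^2-n$. By Chebyshev's inequality, all the $N_k$ exceed $(1-n^{-1/4})nh$, except with probability $h^{-2}n^{-1/2}$. Given such counts, the $U_k$ are independent. The Berry–Esseen theorem, applied to each of them, puts the distribution function of $\sum_kU_k^2/N_k$ within $O(q(nh)^{-1/2})$ of that of $\chi_q^2$.

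Both errors are $o(1/\log n)$. So, with probability at least $1/\log n$,
$$S_nf_i\ge n[(1-n^{-1/4})hx-1]\ge nqhu-nh-n^{3/4}x.$$
The last two terms are $o(R)$. The first equals
$$n\inf_\theta\,[2hy+qh\psi(\theta)]/\theta.$$
If $h\le\varepsilon$, then $qh\ge1-\varepsilon$, and this is at least $(1-\varepsilon)^2a_n(\nu,\ell_n)$. If $h>\varepsilon$, it is at least $2nhy$, which by (11) is at least $(1-\varepsilon)^2(1-o(1))R$. Either bound suffices.

*Now suppose $\nu\le\ell_n^{-2}$.* Then $\nu L\to0$, so $R\sim b_n(\nu,L)$. Also $K_i\ge n^3$. Since $R\to\infty$, eventually $\nu>n^{-3}$, and hence $1/\alpha_i=O((\log n)^2)$.

Except with probability $O(1/n)$, the $n$ integers $\lfloor K_it_j\rfloor$ are distinct. Given the $s$ and $t$ coordinates, the labels of different pairs then involve different $w$ coordinates. They are therefore independent and uniform.

The variables $t_j\oplus t_k$, for $j<k$, are pairwise independent and uniform. Let $\Pi$ be an independent Poisson variable with mean $(1-\varepsilon)\alpha_in^2/2$. By Chebyshev's inequality, at least $\Pi$ pairs have $t_j\oplus t_k\in T_i$, except with probability $O(1/n)$. Sum each $g_{irl}$ over the first $\Pi$ such pairs. Outside the exceptional events, these sums agree with independent variables $Z_{rl}$. Each is a difference of two independent Poisson variables with mean $\lambda/2$, where
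$$\lambda=(1-\varepsilon)n^2h/(2V).$$

Put $y=(1-3\varepsilon)L/V$ and $\mu=\inf_{z>0}[y+\lambda(\cosh z-1)]/z$. Then
$$2V\mu\ge(1-3\varepsilon)b_n(\nu,L)\to\infty,\qquad\mu^2\ge2\lambda y.$$
At the minimizer, $\mu=\lambda\sinh z$. Because $\cosh z-1\le\frac12z\sinh z$, we also have $z\mu\le2y$.

Tilt the distribution of $Z_{rl}$ by the factor $\exp(zZ_{rl})$. The tilted distribution has mean $\mu$ and variance $\lambda\cosh z\le\mu+\lambda=o(\mu^2)$. Eventually it gives mass at least $\frac12$ to $[(1-\varepsilon)\mu,(1+\varepsilon)\mu]$. Undoing the tilt,
$$\mathbb P\{Z_{rl}\ge(1-\varepsilon)\mu\}\ge\tfrac12e^{-y-\varepsilon z\mu}\ge\tfrac12\nu^{1-\varepsilon}(\log n)^{-(1-\varepsilon)/V}.$$

Since $1/\alpha_i=O(\log^2(1/\nu))$, eventually $M_i\ge\nu^{-(1-\varepsilon)}$. With probability at least $4^{-V}(\log n)^{-1+\varepsilon}$, we can therefore choose for every $r$ an $l_r$ with $Z_{rl_r}\ge(1-\varepsilon)\mu$. The remaining pairs add a conditionally symmetric amount to the sum for $f=\sum_rg_{irl_r}$. Thus
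$$S_nf\ge2V(1-\varepsilon)\mu\ge(1-4\varepsilon)b_n(\nu,L)$$
with probability at least $\frac12 4^{-V}(\log n)^{-1+\varepsilon}-O(1/n)$. □

PROOF OF THEOREM 17. Put $n_j=d^j$, and consider those $j$ for which $n_j\in\mathcal N$. Because $\mathcal N$ is long, $\sum1/\log n_j$ diverges over these $j$. Write $R^{(j)}$ for $R_{n_j}(\nu_{n_j})$.

Let $F_j$ be the event that, for some $f$ with $\nu(f)\le\nu_{n_j}$, the sum formed from the observations with indices in $(n_{j-1},n_j]$ exceeds $(1-8\varepsilon)R^{(j)}$ in absolute value. There are at least $(1-\varepsilon)n_j$ such observations. Lemma 18 and the scaling property of $R_n$ give $\mathbb PF_j\ge1/\log n_j$ for large $j$. The $F_j$ are independent, so almost surely infinitely many occur.

Condition on all observations after the first $n_{j-1}$. On $F_j$, choose the first $f$ responsible. Then $S_{n_j}f$ is the sum over the block, plus $S_{n_{j-1}}f$, plus a cross term. By Chebyshev's inequality, with probability at least $\frac12$,
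$$|S_{n_{j-1}}f|\le2n_{j-1}\nu_{n_j}^{1/2}\le\varepsilon R^{(j)}.$$
Reversing the signs $s$ of the first $n_{j-1}$ observations preserves $S_{n_{j-1}}f$ and reverses the cross term. On $F_j$, therefore, the event
$$G_j=\{\omega_{n_j}(\nu_{n_j})\ge(1-9\varepsilon)R^{(j)}\}$$
has conditional probability at least $\frac14$.

Decompose according to the last $F_j$ that occurs in a finite range $j_0\le j\le j_1$, then let $j_1\to\infty$. This gives $\mathbb P\bigcup_{j\ge j_0}G_j\ge\frac14$ for every large $j_0$. Infinitely many $G_j$ thus occur with probability at least $\frac14$. By the Hewitt–Savage law, that probability is 1. □

**COROLLARY 19.** *Let $W(n,x)\ge0$ be bounded and decreasing in both arguments. The convergence*
$$n^{-1}\|W(n,\nu(f)^{1/2})S_nf\|\to0\qquad\text{almost surely}$$
*holds for every $P$ and every Euclidean class of degenerate kernels of order two if and only if*
$$\sup_{0<x\le1}W(n,x)\big(x\ell_n^{1/2}+x^2\ell_n\big)\to0.$$

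PROOF. Put $x=\nu(f)^{1/2}$. By Theorem 13, (11) and (12), eventually $|S_nf|/n$ is at most a constant multiple of
$$x\ell_n^{1/2}+x^2\ell_n+x[\log(e/x)]^{1/2}+n^{-1}\log n.$$
The third term is small for $x$ near zero, and elsewhere it is eventually less than the first. As $W$ is bounded, the condition is sufficient.

If the condition fails, there are $c>0$, points $x_j$ and integers $k_j\to\infty$ with
$$W(k_j,x_j)\big(x_j\ell_{k_j}^{1/2}+x_j^2\ell_{k_j}\big)\ge c.$$
We may assume that the intervals $[k_j^{1/2},k_j]$ are disjoint. On the $j$th interval put $\nu_n=x_j^2$. Monotonicity in $n$ and (11) give $W(n,x_j)R_n(\nu_n)\ge cn/2$ there, for large $j$. In particular, $R_n(\nu_n)\to\infty$ along a long set. By monotonicity in $x$, the convergence fails almost surely for the class of Theorem 17. □

For instance, $W(n,x)=(1+x^2\ell_n^2)^{-1}$ is admissible, although the Nolan–Pollard series diverges for it.

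## 5. Covering numbers

The following elementary facts were used above. The first lemma is standard; compare Section 5 of Nolan and Pollard (1987).

**LEMMA 20.** *Let $\mathcal F$ have Euclidean constants $A,V$. Every subclass contains an $\mathcal L^1(Q)$ net of radius $2\varepsilon$ with at most $A\varepsilon^{-V}$ members, and so has constants $2^VA,V$. The class of absolute values has constants $A,V$. Every class of functions $(f-g)/2$, with $f,g\in\mathcal F$, has constants $4^VA^2,2V$.*

PROOF. For the first assertion, choose one member of the subclass from each covering ball that meets it. For the second, use $||f|-|g||\le|f-g|$. For the third, approximate $f$ and $g$ separately, then apply the first assertion. □

**LEMMA 21.** *The class constructed in Section 4 is Euclidean with exponent $V$.*

PROOF. Within each residue class of $i$ modulo $d$, the supports of the $f_i$ are nested. The $\mathcal L^1(Q)$ distance between two such kernels is the difference between the measures of their supports. Hence $d(1+1/\delta)$ balls of radius $\delta$ cover the block kernels.

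Call $g_{irl}$ heavy if $Q|g_{irl}|>\delta/(2V)$. Because the supports are disjoint, at most $2V/\delta$ of these functions are heavy. Two sums with the same heavy summands lie within distance $\delta$ of each other. There are at most $(1+2V/\delta)^V$ possible sets of heavy summands. The whole class is therefore covered by $[2d+(1+2V)^V]\delta^{-V}$ balls of radius $\delta$, for $0<\delta\le1$. □
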